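# On the Optimal Value of Robust Individualized Decision Rules: Exact Minimax Rates for Estimation and Testing under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individualized decision rules (IDRs) that maximize the conditional value at risk (CVaR) protect the lower tail of the outcome. Before adopting one, an investigator needs to know how large a CVaR is attainable, and whether any IDR improves on treating everyone alike. We determine, up to constant factors, the minimax error for the first question and the detection boundary for the second. The setting is a randomized trial with bounded outcomes and bounded outcome densities. There are $p$ covariates, with density bounded above and below, and the treatment contrasts have known Hölder smoothness $\beta$. At every level $\gamma\in(0,1)$, both quantities are of order
$$\rho_n=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+p)}.$$
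If the two treatments are separated at every covariate value by at least a small fixed amount, both become $n^{-1/2}+\rho_n^2$. Root-$n$ estimation is then possible exactly when $\beta\ge p/2$. The optimal expected outcome, in contrast, has minimax error of order $\rho_n$ with or without this separation. The rate $\rho_n$ is faster than the rate $(n\log n)^{-\beta/(2\beta+p)}$ usually associated with nonsmooth functionals. We attain it by debiasing at many resolutions at once.

**Keywords and Phrases**: Conditional value at risk; Individualized decision rules; Minimax rates; Nonsmooth functionals; Qualitative treatment effects

## 1 Introduction

An individualized decision rule $d$ maps covariates $\mathbf X$ to a treatment in $\{1,-1\}$ and produces an outcome $R(d)$, for which larger is better. When poor outcomes are the main concern, the mean of $R(d)$ is an inadequate summary. Qi, Pang and Liu (2023) therefore proposed to maximize the average of the worst fraction $\gamma$ of the outcomes,
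$$M_\gamma(d)=\sup_{\alpha\in\mathbb R}U(d,\alpha),\qquad U(d,\alpha)=\alpha-\frac1\gamma\mathbf E[(\alpha-R(d))_+].\tag{1}$$
For bounded outcomes, $M_1(d)$ is the expected outcome.

A fitted rule does not show that individualization is worthwhile. In their analysis of an AIDS trial, the rule fitted at $\gamma=0.25$ gave essentially everyone the same treatment, while the rule fitted at $\gamma=0.5$ depended on age and other covariates. They left open how to test whether such a subgroup is real under the CVaR criterion. The relevant parameters are the *optimal value* and the *gain from individualization*,
$$M_\gamma^*=\sup_d M_\gamma(d),\qquad G_\gamma=M^*_\gamma-\max\{M_\gamma(1),M_\gamma(-1)\},\tag{2}$$
where the supremum is over all measurable IDRs. In this paper we find how accurately these parameters can be estimated, and how large $G_\gamma$ must be for a test to distinguish it from zero.

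### 1.1 Related Literature

Most work on risk-sensitive IDRs bounds the regret of an estimated rule. Examples include Qi, Pang and Liu (2023) and Wan, Li and Wu (2026). Fan, Qi and Xu (2025) characterize the unrestricted CVaR-optimal rule and develop asymptotic inference for the best CVaR within a prespecified class of rules. An upper confidence limit for such a class does not bound what other rules could achieve.

For the mean criterion, the optimal value is a standard example of a nonregular parameter (Hirano and Porter, 2012). Luedtke and van der Laan (2016) obtain root-$n$ inference when the regret of an estimated rule is negligible, which they ensure through margin and rate conditions. Tests for a benefit of individualization in the mean are given by Shi, Lu and Song (2020) and Li and Brunskill (2026).

Technically, the closest work concerns the $L_1$ norm of a signal in Gaussian white noise. Over Hölder balls in one dimension, Lepski, Nemirovski and Spokoiny (1999) proved the upper bound $(n\log n)^{-\beta/(2\beta+1)}$ and a lower bound that is smaller by a power of $\log n$. Han, Jiao and Mukherjee (2020) showed that this upper rate is sharp over Besov balls with a finite integrability index. To our knowledge, the logarithmic gap over Hölder balls has not been closed.

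We take several ideas from these papers and from Cai and Low (2011): approximating the nonsmooth function and estimating the approximant without bias, using a pilot estimate to decide where to do so, and proving lower bounds with moment-matched priors. Telescoping over resolutions is familiar from multilevel Monte Carlo (Giles, 2008).

### 1.2 Main Contributions and Outline

Under Assumptions 2.1–2.3 below, and for $\gamma\in(0,1)$, we prove matching upper and lower bounds for every entry of the following table. The last column adds Assumption 2.4 with a fixed, sufficiently small $\Delta>0$.

| Problem | No separation | Separated treatments |
|---|---|---|
| Estimating $M^*_\gamma$ or $G_\gamma$ | $\rho_n$ | $n^{-1/2}+\rho_n^2$ |
| Testing $G_\gamma=0$ | $\rho_n$ | $n^{-1/2}+\rho_n^2$ |
| Estimating the optimal mean $M_1^*$ | $\rho_n$ | $\rho_n$ |

We assume no margin condition, no uniqueness of the optimal rule, and no smoothness of the covariate density or the baseline outcome. The last row determines the exact logarithmic factor for an $L_1$-type functional over Hölder balls in the trial model. It improves on $(n\log n)^{-\beta/(2\beta+p)}$ by the factor $(\log n)^{p/(2\beta+p)}$.

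The main new device is an estimator whose polynomial degree decreases geometrically as the resolution becomes finer. It removes the smoothing bias at the price of an arbitrarily small power of $n$ in the pointwise variance.

Section 2 describes the model and Section 3 constructs the estimator. Section 4 states the main theorems. Section 5 gives an example that explains why testing is as hard as estimation, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 The Optimal Value under the CVaR Criterion

### 2.1 Notation and Basic Settings

We observe independent copies $(\mathbf X_i,A_i,R_i)$, $i=1,\dots,n$, and take $n$ even for convenience. Fix $B\ge3$, $L>0$ and $\beta>0$. Let $F_a(\cdot\mid x)$ be the conditional distribution function of the potential outcome $R(a)$, and let $F_d$ be the distribution function of $R(d)$. Define
$$D(x,\alpha)=F_{-1}(\alpha\mid x)-F_1(\alpha\mid x),\qquad \tau(x,\alpha)=\int_0^\alpha D(x,u)\,du .$$
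Thus $\tau(x,\alpha)$ is the conditional treatment effect on $\min(R,\alpha)$, and $D(x,\alpha)$ is the effect on the probability of exceeding $\alpha$.

**Assumption 2.1.** $R=R(A)$ and $R(a)\perp A\mid\mathbf X$. The propensity score $\pi(a\mid x)$ is known and at least $1/B$.

**Assumption 2.2.** $\mathbf X$ has a density on $[0,1]^p$ with values in $[1/B,B]$. Given $\mathbf X$, each $R(a)$ has a density on $[0,1]$ bounded by $B$.

**Assumption 2.3.** For each $\alpha\in[0,1]$, the function $\tau(\cdot,\alpha)$ has $\beta$-Hölder norm at most $L$. That is, its derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

Throughout, $\ell=\log n$ and $\operatorname{sign}(0)=1$. Positive constants $c,C$ may change from line to line and depend only on $\beta,p,B,L,\gamma$ and the number $\Delta$ introduced below. All statements are for $n$ larger than such a constant.

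### 2.2 Profile Representation

The supremum in (1) is attained at a $\gamma$-quantile of $R(d)$ (Rockafellar and Uryasev, 2000). By Assumption 2.2, it is therefore attained in
$$I=[\gamma/B,\;1-(1-\gamma)/B].$$
For fixed $\alpha$, the rule $d_\alpha=\operatorname{sign}\tau(\cdot,\alpha)$ maximizes $U(d,\alpha)$. Exchanging the two maximizations gives
$$M^*_\gamma=\max_{\alpha\in I}\psi(\alpha),\qquad \psi(\alpha)=U(d_\alpha,\alpha)=\mathbf E[\phi_\alpha],\qquad \phi_\alpha=\alpha-\frac{\mathbb I(A=d_\alpha(\mathbf X))}{\gamma\,\pi(A\mid\mathbf X)}(\alpha-R)_+ .\tag{3}$$
The function $\psi$ is $(1/\gamma)$-Lipschitz, but need not be concave. We write $r(\alpha)=M^*_\gamma-\psi(\alpha)$ for the deficit of the threshold $\alpha$. The hard part of $\psi(\alpha)$ is the term $\mathbf E|\tau(\mathbf X,\alpha)|/(2\gamma)$, and the difficulty comes from individuals whose contrast is close to zero.

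### 2.3 Separated Treatments

**Assumption 2.4.** $|\tau(x,\alpha)|+|D(x,\alpha)|\ge\Delta$ for all $x$ and all $\alpha\in I$.

Let $\mathcal P_\gamma(\Delta)$ be the set of laws that satisfy Assumptions 2.1–2.4. We allow $\Delta=0$. In that case Assumption 2.4 is void and the model does not depend on $\gamma$.

**Remark 2.1.** Suppose that $\gamma<1$, that $D$ is continuous, and that for each $x$ the two conditional distribution functions meet at most once in $(0,1)$. Then Assumption 2.4 holds with some $\Delta>0$. Indeed, if $D(x,\alpha)=0$, then $D(x,\cdot)$ has a strict sign on $(0,\alpha)$, so $\tau(x,\alpha)\ne0$, and compactness gives the claim. Logit-normal models with continuous parameters and unequal variances in the two arms are an example.

Assumption 2.4 is not a margin condition, since it allows $\tau(\cdot,\alpha)\equiv0$ at some $\alpha$. It does fail for every $\Delta>0$ if the two arms have the same outcome distribution at some $x$.

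Under separation, a threshold with many near-ties cannot be close to optimal.

**Proposition 2.1.** *For every law in $\mathcal P_\gamma(\Delta)$ with $\Delta>0$, every $\alpha\in I$ and every $y>0$,*
$$P(|\tau(\mathbf X,\alpha)|\le y)\le\frac{64By}{\Delta^2}+\frac{8\sqrt{B\,r(\alpha)}}{\Delta}.$$

This elementary bound resembles the fact that optimal quantizers put no mass on the boundaries of their cells (Graf and Luschgy, 2000).

## 3 Statistical Estimation

### 3.1 Signed Decision Weights

We replace the indicator in (3) by $\{1+A\hat g_\alpha(\mathbf X)\}/2$. If $\hat g_\alpha$ took values in $[-1,1]$, this would evaluate a randomized rule, and the bias would be the regret of that rule. We instead let $\hat g_\alpha(x)$ range far outside $[-1,1]$. We ask only that its *expectation* be close to $d_\alpha(x)$ once $|\tau(x,\alpha)|$ exceeds a multiple of $\rho_n$.

Let $C_0,C_1\ge1$ be large constants and let $\kappa\le1$ be a small one. They are chosen in this order and depend only on $\beta,p,B,L$. Put
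$$b=\frac1{\lfloor(n/\ell)^{1/(2\beta+p)}\rfloor},\qquad h=C_0b^\beta,\qquad k=\lfloor\kappa\ell\rfloor,\qquad\eta=\frac p{8(2\beta+p)} .$$
Then $nb^{2\beta+p}\asymp\ell$ and $h/k\asymp\rho_n$.

Convolve $\operatorname{sign}(\sin u)$ with the Jackson kernel, which is the probability density on $[-\pi,\pi]$ proportional to $\{\sin(qu/2)/\sin(u/2)\}^4$ with $q=\lfloor k/2\rfloor+1$. This kernel has degree at most $k$, and its mass outside $[-u,u]$ is at most $C(ku)^{-3}$. Substituting $u=\pi t/(2h)$ gives a trigonometric polynomial
$$g(t)=\sum_{|j|\le k}c_je^{i\omega_jt},\qquad \omega_j=\frac{\pi j}{2h},\quad |c_j|\le1,$$
such that
$$|g(t)-\operatorname{sign}t|\le C(1+|t|/\rho_n)^{-3}\qquad\text{for }|t|\le h.\tag{4}$$
It remains to estimate $e^{i\omega\tau(x,\alpha)}$ almost without bias for $|\omega|\le2k/h$.

### 3.2 Debiasing at Many Resolutions

The pseudo-outcome $Y_\alpha=-A(\alpha-R)_+/\pi(A\mid\mathbf X)$ satisfies $|Y_\alpha|\le B$ and $\mathbf E[Y_\alpha\mid\mathbf X]=\tau(\mathbf X,\alpha)$. Divide $[0,1]^p$ into cubes of side $b$, which we call *cells*.

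Given a block of $m'$ observations from the cell that contains $x$, the *level-$s$ fit* at $x$ is defined as follows. Let $Q'$ be the dyadic subcube of side $b2^{-s}$ that contains $x$. Let $\mathbf u$ be a basis of the polynomials of degree at most $\lceil\beta\rceil-1$ that includes the constant $1$ and is orthonormal for the uniform law on $Q'$. Put
$$\hat\Sigma=\frac{2^{sp}}{m'}\sum_{\mathbf X_i\in Q'}\mathbf u(\mathbf X_i)\mathbf u(\mathbf X_i)^\top .$$
If the eigenvalues of $\hat\Sigma$ lie in $[B^{-2}/2,\,2B^2]$, regress $Y_\alpha$ on $\mathbf u$ within $Q'$ by least squares and evaluate at $x$. Otherwise return $0$.

We use levels $s=0,\dots,S$, where $S=\lceil(10/\beta)\log_2\ell\rceil$, together with
$$k_s=\lceil C_1k2^{-s\beta}+10\log\ell\rceil,\qquad m=\Big\lfloor\frac{nb^p}{4B}\Big\rfloor,\qquad m_s=\Big\lfloor\frac{m2^{-s-3}}{k_s}\Big\rfloor .$$
Let $I_n$ consist of $n+1$ equally spaced points spanning $I$.

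**Algorithm 1.**

1. Split the sample into a training half and an evaluation half. Keep the first $m$ training observations in each cell. If some cell has fewer, output $0$.
2. In each cell, form disjoint blocks: one pilot block of size $\lfloor m/2\rfloor$ and, for each $s$, $2k_s$ blocks of size $m_s$. For each $\alpha\in I_n$ and each $x$, let $\tilde\tau$ be the level-0 fit on the pilot block. Let $\hat\tau_{s,j}$ be the level-$s$ fit on the $j$th block of level $s$.
3. For $j\le k_s$, put $Z_{0,j}=\hat\tau_{0,j}$, and $Z_{s,j}=\hat\tau_{s,j}-\hat\tau_{s-1,\,k_{s-1}+j}$ for $s\ge1$. With empty products equal to $1$, compute
$$\hat E(\omega)=\prod_{s=0}^S\ \sum_{l=0}^{k_s}\frac{(i\omega)^l}{l!}\,Z_{s,1}\cdots Z_{s,l},\qquad \tilde g=\operatorname{Re}\sum_{|j|\le k}c_j\hat E(\omega_j).\tag{5}$$
4. If $|\tilde\tau|>h/2$, set $\hat g_\alpha(x)=\operatorname{sign}\tilde\tau$. Otherwise let $\hat g_\alpha(x)$ be $\tilde g$ truncated to $[-n^\eta,n^\eta]$.
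5. Let $\mathbb P_n$ denote the average over the evaluation half. Output $\hat M_\gamma=\max_{\alpha\in I_n}\hat U(\alpha)$, truncated to $[0,1]$, where
$$\hat U(\alpha)=\alpha-\frac1\gamma\,\mathbb P_n\Big[\frac{1+A\hat g_\alpha(\mathbf X)}{2\pi(A\mid\mathbf X)}(\alpha-R)_+\Big].$$

The algorithm does not use $\Delta$. To estimate $M_\gamma(a)$ for $a=\pm1$, we apply Step 5 with $\hat g_\alpha\equiv a$. Subtracting the larger of these two estimates from $\hat M_\gamma$ gives $\hat G_\gamma$.

The reason for the product in (5) is as follows. A single resolution fine enough to have bias $\rho_n$ is too noisy to support a polynomial of degree $\log n$. Hölder smoothness, however, bounds the level-$s$ increment of the contrast by $Ch2^{-s\beta}$ at *every* point. That increment therefore needs only degree about $k2^{-s\beta}$. Each degree at level $s$ adds $O(s+1)$ to the logarithm of the variance, and $\sum_s(s+1)2^{-s\beta}$ is finite.

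The next proposition makes this precise. Expectations over the training half are conditional on the cell memberships of its observations, on the event that Step 1 succeeds.

**Proposition 3.1.** *Under Assumptions 2.1–2.3, if $|\tau(x,\alpha)|\le h$ and $|\omega|\le2k/h$, then*
$$\big|\mathbf E\hat E(\omega)-e^{i\omega\tau(x,\alpha)}\big|\le C\ell^{-9},\qquad \mathbf E|\hat E(\omega)|^2\le\exp\{C(k+\log^3\ell)\},$$
*where $C$ depends only on $\beta,p,B,L$ and not on $\kappa$.*

## 4 Analysis of Statistical Convergence

### 4.1 Oracle Approximation

We first compare $\hat U$ with the estimator available to an oracle who knows every rule $d_\alpha$. The comparison depends on a smoothed proportion of near-ties,
$$w(\alpha)=\mathbf E\big[(1+|\tau(\mathbf X,\alpha)|/\rho_n)^{-2}\big]\le1 .$$

**Theorem 4.1.** *Let $\gamma\in(0,1]$. Under Assumptions 2.1–2.3, with probability at least $1-C/n$,*
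$$|\hat U(\alpha)-\mathbb P_n\phi_\alpha|\le C\{\rho_nw(\alpha)+n^{-1/2-\eta}\}\qquad\text{for all }\alpha\in I_n .$$

### 4.2 Convergence Rate

Define
$$\varepsilon_n=\begin{cases}\rho_n,&\Delta=0,\\ n^{-1/2}+\rho_n^2,&\Delta>0.\end{cases}$$

**Theorem 4.2.** *For each $\gamma\in(0,1]$ and $\Delta\ge0$, there is a constant $C^*$ such that*
$$\sup_{P\in\mathcal P_\gamma(\Delta)}\mathbf E\big[|\hat M_\gamma-M_\gamma^*|+|\hat G_\gamma-G_\gamma|\big]\le C^*\varepsilon_n .$$
*Consequently, for $\xi\in(0,1)$, the test that rejects $G_\gamma=0$ when $\hat G_\gamma>C^*\varepsilon_n/\xi$ has level at most $\xi$ on $\mathcal P_\gamma(\Delta)$. Its power is at least $1-\xi$ at every law in this model with $G_\gamma\ge2C^*\varepsilon_n/\xi$.*

When $\Delta>0$, individual values $\psi(\alpha)$ may still be estimated with error of order $\rho_n$. Proposition 2.1 shows that this happens only at thresholds whose deficit is large enough to absorb the error.

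**Theorem 4.3.** *Let $\gamma\in(0,1)$, $\Delta>0$ and $\beta\ge p/2$. Fix $P\in\mathcal P_\gamma(\Delta)$, and suppose that $\psi$ has a unique maximizer $\alpha^*$ in $I$. Then*
$$\sqrt{n/2}\,(\hat M_\gamma-M^*_\gamma)\ \xrightarrow{d}\ \mathcal N(0,\operatorname{Var}\phi_{\alpha^*}).$$

**Remark 4.1.** Every maximizer of $\psi$ is a subgradient of the convex function $\gamma\mapsto\gamma M_\gamma^*$. For any given law, the maximizer is therefore unique at all but countably many levels $\gamma$.

### 4.3 Minimax Lower Bounds

**Theorem 4.4.** *Let $\gamma\in(0,1)$. There is $\Delta_0>0$, depending only on $\beta,p,B,L,\gamma$, such that the following hold for each fixed $\Delta\in[0,\Delta_0]$. All suprema are over laws in $\mathcal P_\gamma(\Delta)$.*

*(a) Every test $T$ with values in $[0,1]$ satisfies*
$$\sup_{G_\gamma=0}\mathbf E[T]+\sup_{G_\gamma\ge c\varepsilon_n}\mathbf E[1-T]\ge\tfrac12 .$$

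*(b) Every estimator $\hat\theta$ satisfies $\sup\mathbf E|\hat\theta-M_\gamma^*|\ge c\varepsilon_n$ and $\sup\mathbf E|\hat\theta-G_\gamma|\ge c\varepsilon_n$.*

*(c) Every estimator $\hat\theta$ satisfies $\sup\mathbf E|\hat\theta-M_1^*|\ge c\rho_n$.*

Theorem 4.2 matches parts (a) and (b). Applied with $\gamma=1$ and $\Delta=0$, it also matches part (c). This establishes the table in Section 1.2.

We have $\rho_n^2=O(n^{-1/2})$ if and only if $\beta\ge p/2$, whereas $\sqrt n\rho_n\to\infty$ for every $\beta$. Hence, on the model with $0<\Delta\le\Delta_0$, the optimal CVaR is uniformly estimable at the root-$n$ rate exactly when $\beta\ge p/2$. On the same model, the optimal mean never is.

## 5 An Illustrative Example

Under the mean criterion, any subgroup that benefits from the other treatment produces a gain. Under CVaR, individualization may first have to overcome a fixed cost. The following family shows this, and it supplies all our lower bounds.

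Let $\gamma\in(0,1)$, let $\mathbf X$ be uniform, and let $\pi\equiv1/2$. For small $t\ge0$, let $R(-1)$ be independent of $\mathbf X$, with density $f_t$ equal to $2$ on
$$[0,\ \gamma/2+t]\ \cup\ [(1+\gamma)/2+t,\ 1]$$
and $0$ elsewhere. Fix twice continuously differentiable functions $a_0,a_1$ on $[0,1]$ with $a_i(0)=a_i'(0)=a_i'(1)=0$ and
$$a_0(\alpha)=\alpha-\tfrac{1+\gamma}2\ \text{ on }I,\qquad a_0(1)=0,\qquad a_1=1\ \text{ on }[\gamma/B,1].$$
Given $\delta\ge0$ and a function $v$, let $R(1)$ have conditional density $f_t-\delta a_0''-v(x)a_1''$. Then
$$\tau(x,\alpha)=\delta a_0(\alpha)+v(x)a_1(\alpha).$$
For an IDR $d$, write $q_d=P(d(\mathbf X)=1)$ and
$$W(d)=\mathbf E[v(\mathbf X)\mathbb I(d(\mathbf X)=1)]+\delta^2q_d^2/4,\qquad W^*=\sup_dW(d).$$

**Proposition 5.1.** *There is $c_*\in(0,1)$, not depending on $\Delta$, with the following property. If $t$, $\delta$ and the Hölder norm of $v$ are at most $c_*$, this law belongs to $\mathcal P_\gamma(\delta)$, and both conditional densities are at least $1$ on $[0,1]\setminus I$. If also $v\le\delta/4$ and $W(1)\le t$, then*
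$$G_\gamma=(W^*-t)_+/\gamma,\qquad M^*_\gamma=\gamma/4+G_\gamma .\tag{6}$$

In this family the null hypothesis is $W^*\le t$, and $t$ is free. A good test must therefore locate $W^*$, which is a perturbation of the nonsmooth functional $\int v_+$.

## 6 Discussion and Extensions

Algorithm 1 is designed to identify the minimax rate. Its constants are large, and we make no claim about its performance at the sample sizes of typical trials. It requires $\beta$, $B$, $L$ and the propensity score. The critical value of the test also requires $\Delta$. Adaptation to unknown smoothness and the extension to observational studies are not addressed here.

Our least favorable laws have a gap in the support of the outcome. We have not proved the lower bounds for the smaller model in which outcome densities are bounded away from zero. We also have not determined the detection boundary at $\gamma=1$, where there is no fixed cost and testing may be easier than estimation.

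Proposition 3.1 uses only pointwise bounds on bias and variance at each resolution. It may therefore be useful for other nonsmooth functionals over Hölder classes, including the optimal two-sided truncated mean considered by Qi, Pang and Liu (2023).

## Appendix: Proofs

### A.1 Proof of Proposition 2.1

Since $\Delta\le2$, the bound is trivial for $y>\Delta/2$. Otherwise let $E=\{x:|\tau(x,\alpha)|\le y\}$ and $\mu=P(\mathbf X\in E)$. On $E$ we have $|D(x,\alpha)|\ge\Delta/2$.

Let $d_\pm$ equal $d_\alpha$ outside $E$ and $\pm\operatorname{sign}D(\cdot,\alpha)$ on $E$. Then
$$U(d_\pm,\alpha)\ge\psi(\alpha)-y\mu/\gamma,\qquad F_{d_-}(\alpha)-F_{d_+}(\alpha)\ge\Delta\mu/2 .$$
One of these two rules, say $d$, therefore has $|\gamma-F_d(\alpha)|\ge\Delta\mu/4$.

The derivative of $U(d,\cdot)$ is $(\gamma-F_d)/\gamma$, which is $(B/\gamma)$-Lipschitz on $\mathbb R$. Hence
$$M^*_\gamma\ge M_\gamma(d)\ge U(d,\alpha)+\frac{(\gamma-F_d(\alpha))^2}{2B\gamma}.$$
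It follows that $\Delta^2\mu^2/(32B)\le\gamma r(\alpha)+y\mu$. One of the two terms on the right is at least half of the left side, which gives the claim. ∎

### A.2 Proof of Proposition 3.1

Each cell has expected training count at least $2m$, and $m\asymp\ell b^{-2\beta}$ exceeds a positive power of $n$. By Chernoff's bound, Step 1 fails with probability at most $1/n$. Conditionally on successful cell memberships, the retained observations are independent. Within each cell they follow $P$ conditioned on that cell. Write $\tau=\tau(x,\alpha)$.

*The local fits.* The eigenvalues of $\mathbf E\hat\Sigma$ lie in $[B^{-2},B^2]$. The entries of $\hat\Sigma$ are averages of $m'$ independent variables bounded by $C2^{sp}$. Both $2^{Sp}$ and $m/m_s$ are bounded by powers of $\ell$. By Hoeffding's inequality, the eigenvalue check therefore fails with probability at most $n^{-20}$.

When the check succeeds, the fit is $\sum_iw_iY_{\alpha,i}$, with weights
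$$w_i=\frac{2^{sp}}{m'}\,\mathbf u(x)^\top\hat\Sigma^{-1}\mathbf u(\mathbf X_i)\,\mathbb I(\mathbf X_i\in Q').$$
These weights reproduce polynomials of degree at most $\lceil\beta\rceil-1$ and satisfy $|w_i|\le C2^{sp}/m'$. Since $\mathbf u$ includes the constant, at most $2B^2m'2^{-sp}$ of them are nonzero, so $\sum|w_i|\le C$.

Given the covariates, the bias is thus at most $Cb^\beta2^{-s\beta}$ by Taylor's theorem, and the variance is at most $C2^{sp}/m'$. Since $1/m\le Ch^2/\ell$, the mean $\theta_s=\mathbf E\hat\tau_{s,j}$ and the mean squared error satisfy
$$|\theta_s-\tau|\le Ch2^{-s\beta},\qquad \mathbf E(\hat\tau_{s,j}-\tau)^2\le Ch^2\{2^{-2s\beta}+k_s2^{s(p+1)}/\ell\}.\tag{7}$$
For the pilot, Hoeffding's inequality given the covariates shows that, for $C_0$ large enough,
$$P(|\tilde\tau-\tau|>h/4)\le n^{-10}.\tag{8}$$
Both (7) and (8) hold at every $x$.

*Bias.* Now suppose that $|\tau|\le h$. Let $z_s=\mathbf EZ_{s,1}$, so that $\sum_sz_s=\theta_S$. By (7), $|\omega z_s|\le C_2k2^{-s\beta}$, where $C_2$ depends on neither $C_1$ nor $\kappa$. Choose $C_1\ge e^2C_2$.

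All the $Z_{s,j}$ are computed from disjoint blocks and are independent. The $s$th factor of (5) therefore has as its mean the Taylor polynomial of $e^{i\omega z_s}$ of degree $k_s$. Its error is at most
$$\frac{|\omega z_s|^{k_s+1}}{(k_s+1)!}\le\Big(\frac{e|\omega z_s|}{k_s+1}\Big)^{k_s+1}\le e^{-k_s}\le\ell^{-10}.$$
Multiplying the $S+1$ factors gives $|\mathbf E\hat E(\omega)-e^{i\omega\theta_S}|\le(1+\ell^{-10})^{S+1}-1\le C\ell^{-9}$. Also $|\omega(\theta_S-\tau)|\le Ck2^{-S\beta}\le C\ell^{-9}$. This proves the first claim.

*Second moment.* Put $y_s=|\omega|(\mathbf EZ_{s,1}^2)^{1/2}$. Using (7) together with $k_{s-1}\le Ck_s$, $k\le\ell$ and $k\le k_s2^{s\beta}$, we obtain
$$y_s^2\le C\{k^22^{-2s\beta}+k_s2^{s(p+1)}k^2/\ell\}\le Ck_s^2\,2^{s(p+1+\beta)} .$$
By Minkowski's inequality, the $L_2$ norm of the $s$th factor is at most
$$\sum_{l\le k_s}\frac{y_s^l}{l!}\le\{e\max(1,y_s/k_s)\}^{k_s}\le\exp\{Ck_s(s+1)\}.$$
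The factors are independent, and $\sum_{s\le S}k_s(s+1)\le C(k+S^2\log\ell)\le C(k+\log^3\ell)$. ∎

### A.3 Proof of Theorem 4.1

By Proposition 3.1, we can choose $\kappa$ so small that $\mathbf E\tilde g^2\le n^{\eta/2}$ whenever $|\tau(x,\alpha)|\le h$.

Fix $\alpha\in I_n$. Write $\tau=\tau(\cdot,\alpha)$, $E=\{|\tau|\le h\}$, $\mu=P(\mathbf X\in E)$ and $\zeta=\hat g_\alpha-d_\alpha$. Then $|\zeta|\le2n^\eta$ and
$$\hat U(\alpha)-\mathbb P_n\phi_\alpha=\frac1{2\gamma}\mathbb P_n[Y_\alpha\zeta(\mathbf X)].$$

*Points outside $E$.* If $x\notin E$ and $|\tilde\tau-\tau(x)|\le h/4$, then $\zeta(x)=0$. By (8) and a union bound, with probability at least $1-n^{-7}$ no evaluation point outside $E$ contributes, for any $\alpha\in I_n$. It remains to bound $\mathbb P_n[Y_\alpha\zeta\mathbb I_E]$.

*Bias.* Let $x\in E$. If $|\tilde\tau-\tau(x)|\le h/4$ and $|\tilde\tau|>h/2$, then again $\zeta(x)=0$. The pilot is independent of $\tilde g$, and truncation changes the mean of $\tilde g$ by at most $n^{-\eta}\mathbf E\tilde g^2$. Thus, by Proposition 3.1 and (8),
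$$|\mathbf E\zeta(x)|\le|g(\tau(x))-d_\alpha(x)|+C\ell^{-8}+n^{-\eta/2}+2n^{-10}\le C(1+|\tau(x)|/\rho_n)^{-3}.$$
The last step uses (4) and the bound $|\tau|/\rho_n\le C\ell$ on $E$. Consequently,
$$\Big|\mathbf E\int_E\tau\zeta\,dP\Big|\le C\rho_nw(\alpha).$$

*Training fluctuation.* The integrals $\int_{E\cap Q}\tau\zeta\,dP$ over distinct cells $Q$ are independent, and each is bounded by $2n^\eta hP(\mathbf X\in E\cap Q)$. The squares of these bounds sum to at most $Cn^{2\eta}h^2b^p\mu\le Cn^{2\eta}\ell\mu/n$. By Hoeffding's inequality, with probability at least $1-n^{-3}$, the integral $\int_E\tau\zeta\,dP$ is within $Cn^\eta\ell\sqrt{\mu/n}$ of its mean.

*Evaluation fluctuation.* Given the training half, Bernstein's inequality shows that, with probability at least $1-n^{-3}$,
$$\Big|\mathbb P_n[Y_\alpha\zeta\mathbb I_E]-\int_E\tau\zeta\,dP\Big|\le Cn^\eta\big(\sqrt{\ell\mu/n}+\ell/n\big).$$

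Finally, $\mu\le C\ell^2w(\alpha)$ and $\sqrt n\rho_n\ge n^{4\eta}/\ell$. Therefore
$$n^\eta\ell\sqrt{\mu/n}\le C\Big\{\rho_nw(\alpha)+\frac{n^{2\eta}\ell^4}{n\rho_n}\Big\}\le C\{\rho_nw(\alpha)+n^{-1/2-\eta}\}.$$
Also $n^{\eta-1}\ell\le n^{-1/2-\eta}$, because $\eta<1/8$. A union bound over $I_n$ completes the proof. ∎

### A.4 Proofs of Theorems 4.2 and 4.3

Let $V(\alpha)=\mathbb P_n\phi_\alpha-\psi(\alpha)$. By Hoeffding's inequality, $\max_{I_n}|V|\le C\sqrt{\ell/n}$ with probability at least $1-1/n$. We work on this event and on that of Theorem 4.1. Their complements contribute at most $C/n$ to the risk. Let $\alpha^*$ maximize $\psi$, and let $\alpha_n$ be a nearest point of $I_n$, so that $r(\alpha_n)\le1/(\gamma n)$.

*The case $\Delta=0$.* Since $w\le1$ and $\sqrt{\ell/n}=o(\rho_n)$, we have $\max_{I_n}|\hat U-\psi|\le C\rho_n$. Hence $|\hat M_\gamma-M^*_\gamma|\le C\rho_n$.

*The case $\Delta>0$.* By Proposition 2.1,
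$$w(\alpha)=\int_0^\infty\frac{2P(|\tau(\mathbf X,\alpha)|\le\rho_nu)}{(1+u)^3}\,du\le C\{\rho_n+\sqrt{r(\alpha)}\}.$$
Put $e_n=\rho_n^2+n^{-1/2-\eta}$. Theorem 4.1 and the inequality $C\rho_n\sqrt r\le r/4+C^2\rho_n^2$ give, for $\alpha\in I_n$,
$$V(\alpha)-\tfrac54r(\alpha)-Ce_n\ \le\ \hat U(\alpha)-M_\gamma^*\ \le\ V(\alpha)-\tfrac34r(\alpha)+Ce_n.\tag{9}$$
Let $\mathcal J=\{\alpha\in I_n\cup\{\alpha^*\}:r(\alpha)\le n^{-1/3}\}$. At grid points outside $\mathcal J$ we have $V-3r/4<0$. Using the upper bound in (9) at all grid points and the lower bound at $\alpha_n$, we find
$$|\hat M_\gamma-M^*_\gamma|\le\max_{\mathcal J}|V|+Ce_n.\tag{10}$$

The function $\tau(x,\cdot)$ is 1-Lipschitz. So $d_\alpha(x)\ne d_{\alpha'}(x)$ implies $|\tau(x,\alpha)|\le|\alpha-\alpha'|$. For $\alpha,\alpha'\in\mathcal J$, Proposition 2.1 then yields
$$\mathbf E(\phi_\alpha-\phi_{\alpha'})^2\le C(|\alpha-\alpha'|+n^{-1/6}).$$

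We now chain over $\mathcal J$. Let $j_1=\lceil(\log_2n)/6\rceil$. Choose a representative from $\mathcal J$ in each dyadic interval of generation $j\le j_1$ that meets $\mathcal J$. Link each point of $\mathcal J$ to its representative of generation $j_1$, and each representative to that of its parent interval.

Generation $j$ has $O(2^j)$ links, each of variance $O(2^{-j})$. By Bernstein's inequality, the largest increment of $V$ along them has mean at most $C\{\sqrt{(j+1)2^{-j}/n}+(j+1)/n\}$. For the at most $n+2$ terminal links, the corresponding bound is $C(\sqrt{n^{-1/6}\ell/n}+\ell/n)$. Points within $2^{-j}$ of $\alpha^*$ have at most three representatives of generation $j$, each within $2^{1-j}$ of $\alpha^*$. Summing over generations gives, for $0<u\le1$,
$$\mathbf E\max_{\alpha\in\mathcal J,\ |\alpha-\alpha^*|\le u}|V(\alpha)-V(\alpha^*)|\le Cn^{-1/2}(u^{1/3}+n^{-1/13}).\tag{11}$$
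Take $u=1$ and note that $\mathbf E|V(\alpha^*)|\le Cn^{-1/2}$. By (10), $\mathbf E|\hat M_\gamma-M^*_\gamma|\le C\varepsilon_n$.

*The gain and the test.* Let $\hat F_a(u)=\mathbb P_n[\mathbb I(A=a,R\le u)/\pi(a\mid\mathbf X)]$, which is unbiased for $P(R(a)\le u)$. The estimate of $M_\gamma(a)$ has error at most
$$\frac1\gamma\int_0^1|\hat F_a(u)-P(R(a)\le u)|\,du+\frac1{\gamma n},$$
whose mean is $O(n^{-1/2})$. This gives the bound for $\hat G_\gamma$. The claims about the test follow from Markov's inequality. This proves Theorem 4.2.

*The limit law.* If $\beta\ge p/2$, then $e_n=o(n^{-1/2})$. Let $\hat\alpha$ maximize $\hat U$. By (9), $r(\hat\alpha)=O_P(\sqrt{\ell/n})$. Thus $\hat\alpha\in\mathcal J$ with probability tending to one. Moreover $\hat\alpha\to\alpha^*$ in probability, because $\psi$ is continuous and its maximizer is unique.

By (11), both $V(\hat\alpha)$ and $V(\alpha_n)$ equal $V(\alpha^*)+o_P(n^{-1/2})$. The truncation in Step 5 is asymptotically inactive, since $0<M^*_\gamma<1$. Now (9) gives $\hat M_\gamma-M_\gamma^*=V(\alpha^*)+o_P(n^{-1/2})$. The central limit theorem for the $n/2$ evaluation observations proves Theorem 4.3. ∎

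### A.5 Proof of Proposition 5.1

Since $B\ge3$, the gap in the support of $f_t$ lies in $I$ when $t\le(1-\gamma)/6$. The functions $a_i''$ vanish on $I$ and integrate to zero. For small $c_*$, the stated function is therefore a density bounded by $3$, and it is at least $1$ outside $I$. Assumption 2.3 holds for small $c_*$, and Assumption 2.4 holds because $D=\delta$ on $I$.

The integrated quantile function of $R(-1)$ is
$$\max_\alpha\{u\alpha-\mathbf E(\alpha-R(-1))_+\}=u^2/4+(u-\gamma-2t)_+/2 .$$
For $u\in[\gamma,\gamma+\delta]$ and small $c_*$, this maximum is attained in $I$. In particular, $M_\gamma(-1)=\gamma/4$. For $\alpha\in I$,
$$\gamma U(d,\alpha)=(\gamma+\delta q_d)\alpha-\mathbf E(\alpha-R(-1))_+-\delta q_d\tfrac{1+\gamma}2+\mathbf E[v\,\mathbb I(d=1)].$$
Maximizing over $\alpha$ and simplifying gives
$$\gamma\{M_\gamma(d)-M_\gamma(-1)\}=\max\{W(d)-\delta q_d/2,\ W(d)-t\}.$$
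If $v\le\delta/4$, the first entry is nonpositive for every $d$, and it is zero for $d\equiv-1$. The supremum over $d$ is therefore $(W^*-t)_+$. If also $W(1)\le t$, then $M_\gamma(1)\le M_\gamma(-1)$, and (6) follows. ∎

### A.6 Proof of Theorem 4.4

We use the following result (Cai and Low, 2011, Lemma 1, together with Bernstein's bound on the best polynomial approximation of $|\theta|$ quoted there). For every even $K\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $K$ moments such that
$$\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0\ge c/K,$$
where $c$ is an absolute constant. All laws below belong to the family of Section 5.

*Step 1: two priors.* Fix a smooth function $\chi$, compactly supported in $(0,1)^p$, with $0\le\chi\le1$ and $\int\chi>0$. Let $N$ cells with lower corners $x_j$ tile the cube $[0,\mu^{1/p}]^p$, where $\mu=Nb^p$ is chosen below. Put
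$$\varphi(x)=H\sum_{j=1}^N\theta_j\,\chi\Big(\frac{x-x_j}b\Big),\qquad H=c_1b^\beta .$$
For small $c_1$, the Hölder norm of $\varphi$ is at most $c_*/2$. Under prior $i\in\{0,1\}$, the $\theta_j$ are independent with law $\nu_i$. The integer $K\asymp\ell$ is chosen in Step 2.

Let $t_i$ be the mean of $\int\varphi_+$ under prior $i$. Then
$$\sigma:=(t_1-t_0)/8\ge c_2\mu\rho_n,$$
where $c_2$ does not depend on $\mu$. The mean of $\int\varphi$ is zero. Both integrals have standard deviation at most $H\mu/\sqrt N$, which is $o(\sigma)$ if $N/\ell^2\to\infty$. In that case, with probability tending to one under prior $i$,
$$\Big|\int\varphi_+-t_i\Big|\le\sigma,\qquad\Big|\int\varphi\Big|\le\sigma.\tag{12}$$

*Step 2: the priors are indistinguishable.* Let $v=v_0+\varphi$, where $v_0$, $t$ and $\delta$ are the same under both priors and $v_0$ has Hölder norm at most $c_*/2$. Condition on all pairs $(\mathbf X_i,A_i)$, whose law does not involve $\theta$. With probability tending to one, every cell has at most $2nb^p$ observations.

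In cell $j$, the likelihood ratio with respect to $\theta_j=0$ has the form
$$\prod_i(1+\theta_j\xi_i)=\sum_l\theta_j^l\,\mathsf e_l(\xi),$$
where $\mathsf e_l$ is the $l$th elementary symmetric polynomial. Under $\theta_j=0$, the $\xi_i$ are independent and centered. They satisfy $|\xi_i|\le CH$, because the reference density is at least $1$ wherever $a_1''\ne0$.

The $\mathsf e_l(\xi)$ are therefore orthogonal, and $\mathbf E\,\mathsf e_l^2\le\lambda^l/l!$ with $\lambda=Cnb^pH^2\le C\ell$. Let $K$ be the smallest even integer that is at least $\max(e^2\lambda,4\ell)$. Since the first $K$ moments agree, the squared $L_2$ distance between the two mixed likelihood ratios is at most
$$4\sum_{l>K}\lambda^l/l!\le4\sum_{l>K}e^{-l}\le4n^{-4}.$$
The total variation distance in one cell is thus at most $n^{-2}$. Given the design, both mixtures are products over the cells, and $N\le n$. The total variation distance between the two mixture laws of the sample therefore tends to zero.

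*Step 3: part (a), when $\Delta=0$ or $\beta<p/2$.* Take $v_0(x)=-\delta^2\sum_{l=1}^px_l^p$ and $t=t_0+\sigma$. The variable $\max_lX_l^p$ is uniform on $[0,1]$, so
$$\mathbf E\Big[\mathbb I(d(\mathbf X)=1)\sum_lX_l^p\Big]\ge q_d^2/2 .$$
Hence $W(d)\le\int_{\{d=1\}}\varphi$ for every $d$. On the support of $\varphi$ we have $|v_0|\le p\delta^2\mu$. Using the rule that treats exactly where $\varphi>0$, we obtain
$$\int\varphi_+-p\delta^2\mu^2\le W^*\le\int\varphi_+,\qquad W(1)\le\int\varphi .\tag{13}$$

We choose $\delta$ and $\mu$ so that $p\delta^2\mu^2\le\sigma$.

- If $\Delta=0$, take $\delta=4H$ and $\mu=1$. This works because $H^2=o(\rho_n)$.
- If $\Delta>0$ and $\beta<p/2$, take $\delta=\Delta$. Let $\mu$ be the largest admissible value not exceeding $c_2\rho_n/p$. Then $\mu\asymp\rho_n$ and $N\asymp b^{\beta-p}/\ell$.

In both cases $N/\ell^2\to\infty$, $v\le H\le\delta/4$, $t\to0$ and $\sigma\ge c\varepsilon_n$. For small $\Delta_0$, all these laws belong to $\mathcal P_\gamma(\Delta)$.

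On the event (12) we have $W(1)\le\sigma\le t$, so (6) applies. By (13), $G_\gamma=0$ under prior 0, and $G_\gamma\ge5\sigma/\gamma$ under prior 1. By Step 2, the two worst-case error probabilities of any test sum to at least $1-o(1)$.

*Step 4: part (a), when $\Delta>0$ and $\beta\ge p/2$.* Here $\varepsilon_n\asymp n^{-1/2}$. Take $\delta=\Delta$, $t=\Delta^2/12$ and $v(x)=\Delta^2(1/2-2x_1)+\vartheta$, with $\vartheta\in\{0,\,c_3n^{-1/2}\}$. Then
$$W^*=\max_{0\le q\le1}\{\Delta^2(q/2-3q^2/4)+\vartheta q\},\qquad W(1)=\vartheta-\Delta^2/4 .$$
For small $\Delta_0$, Proposition 5.1 applies. It gives $G_\gamma=0$ when $\vartheta=0$. In the other case, taking $q=1/3$ gives $G_\gamma\ge\vartheta/(3\gamma)$. The chi-square divergence per observation between the two laws is at most $C\vartheta^2$. For small $c_3$, the total variation distance between the two sample laws is therefore at most $1/2$. This completes part (a).

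*Step 5: parts (b) and (c).* Part (a) was proved using only laws for which $M^*_\gamma=\gamma/4+G_\gamma$. Suppose that an estimator of either parameter had risk at most $c\varepsilon_n/16$ on these laws, with $c$ as in (a). Thresholding the implied estimate of $G_\gamma$ at $c\varepsilon_n/2$ would give a test whose two errors are each at most $1/8$. This contradicts (a), and proves (b).

For (c), take $\delta=\Delta$, $t=0$, $v=\varphi$ and $\mu=1$. Then $\tau(\cdot,1)=\varphi$, so
$$M_1^*=\mathbf E[R(-1)]+\int\varphi_+ .$$
On the event (12), the values of $M_1^*$ under the two priors lie in intervals that are at least $6\sigma\ge c\rho_n$ apart. Step 2 and the same thresholding argument finish the proof. ∎

## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39, 1012–1041.

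Fan, Y., Qi, Y. and Xu, G. (2025). Policy learning with α-expected welfare. arXiv:2505.00256.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56, 607–617.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 177, 1243–1294.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*, 80, 1769–1790.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Li, Z. and Brunskill, E. (2026). A statistical test for the benefits of personalizing interventions. arXiv:2607.08951.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *The Annals of Statistics*, 44, 713–742.

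Qi, Z., Pang, J.-S. and Liu, Y. (2023). On robustness of individualized decision rules. *Journal of the American Statistical Association*, 118, 2143–2157. arXiv:1903.04367.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2, 21–42.

Shi, C., Lu, W. and Song, R. (2020). A sparse random projection-based test for overall qualitative treatment effects. *Journal of the American Statistical Association*, 115, 1201–1213.

Wan, Y., Li, Y. and Wu, X. (2026). Pessimistic offline policy learning under general risk functionals: a distributional approach. arXiv:2605.15620.
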